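# Recovering serial dependence from volatility proxies and v-transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of volatility proxies needed to determine the dependence structure of a time series is investigated. Each proxy corresponds to a v-transform, which folds a $d$-dimensional copula into a volatility copula. Among v-transforms with non-singular generators, it is shown that $d+1$ can determine every copula and that $d$ never do. The corresponding threshold for stable recovery in total variation is $2d+1$. The proxies in common use are much less efficient: for absolute deviations, threshold proxies and linear v-transforms the smallest determining number is exactly $2^d$, and no finite number is stable. These results give the sharp number of proxies for Markov copula processes and for mixtures of stochastically inverted copulas. They also imply that no finite collection of non-singular proxies distinguishes a VT-ARMA process from all other stationary processes.

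## 1 Introduction

In this paper we ask how much of the serial dependence in a time series can be read off from its volatility proxies. We have two aims: to find the smallest number of proxies that can determine an arbitrary copula, and to find the number required when only the familiar proxies are allowed. The first number grows linearly with the dimension and the second exponentially.

Let $(X_t)$ be a strictly stationary process whose marginal distribution function $F_X$ has a positive continuous density, and let $U_t=F_X(X_t)$. A volatility proxy is a series $(T(X_t))$, such as $(|X_t|)$, where $T$ decreases to the left of a change point and increases to the right of it. McNeil (2021) showed that the probability-integral transform of the proxy is $\mathcal V(U_t)$ for a uniformity-preserving map $\mathcal V$ called a v-transform. His VT-ARMA models give the proxy the copula of a Gaussian ARMA process and return to $(U_t)$ by choosing at random between the two branches of $\mathcal V$.

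The random choice is needed because $\mathcal V$ is two-to-one, and for the same reason the law of a proxy series does not determine the law of $(U_t)$. An obvious response is to try several proxies, varying the change point or the weight given to losses. We want to know whether this eventually reveals everything. Throughout, each proxy series is considered separately, as it is when one fits a model to it or applies a test in the manner of McLeod and Li (1983).

For the copula of $d\ge2$ observations the smallest possible numbers are as follows.

| | To determine the copula | For stability in total variation |
|---|---|---|
| Non-singular v-transforms, freely chosen | $d+1$ | $2d+1$ |
| Absolute deviations, threshold proxies or linear v-transforms | $2^d$ | no finite number |

There is a growing literature on non-monotonic transformations of copulas. Loaiza-Maya, Smith and Maneesoonthorn (2018) introduced the term *volatility copula* for the copula of a symmetric proxy and computed it from the original copula. The calculation for v-transforms is in McNeil (2021), and Hofert and Pang (2025) treat piecewise monotone transformations. In the reverse direction, Dias, Han and McNeil (2024) show that a jointly symmetric bivariate copula can be rebuilt from its image under $|2u-1|$. McNeil and Nešlehová (2026) derive the copula densities that are compatible with a given transformed density. These results concern one transformation at a time, and we know of no earlier study of what several transformations determine together.

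The question is analogous to that of Cramér and Wold (1936), with folds in place of projections. The product construction in our first lower bound is modelled on the classical examples of distributions with finitely many equal projections (Rényi, 1952; Heppes, 1956). The counting argument that produces the number $2d+1$, and its duality with representations by sums, come from the superposition theory of Kolmogorov (1957), Ostrand (1965) and Sternfeld (1985). Their theorems do not apply directly, because we must use the same v-shaped map in every coordinate. The lower bound $2^d$ adapts an argument of Tamari (1954) for amenable groups.

Section 2 gives an example in which three proxies miss the direction of time. The main theorems are stated in Section 3 and applied to Markov and VT-ARMA processes in Section 4. Section 5 discusses what remains open, and the proofs are collected in Appendix A.

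## 2 A motivating example

Take any three distinct change points $\mu_1,\mu_2,\mu_3$. There are distinct numbers $x_1,x_2,x_3$ such that each $\mu_j$ is the midpoint of the two with index different from $j$; for instance $x_1=\mu_2+\mu_3-\mu_1$. Let $\tau$ be uniform on $\{1,2,3\}$, let $(\epsilon_t)$ be independent standard normal noise, and put

$$X_t=x_{\tau+t}+\epsilon_t,\qquad X'_t=x_{\tau-t}+\epsilon_t,$$

with indices read modulo 3. These stationary processes have the same marginal distribution. They traverse the three levels in opposite directions, so their lag-one copulas differ.

The variables $|x_2+\epsilon_t-\mu_1|$ and $|x_3+\epsilon_t-\mu_1|$ have the same distribution. We may therefore exchange $x_2$ and $x_3$ without altering the law of the process $(|X_t-\mu_1|)$. But this exchange reverses the cycle. Hence $(|X_t-\mu_1|)$ and $(|X'_t-\mu_1|)$ have the same law, and the same is true for $\mu_2$ and $\mu_3$.

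It is easy to suggest a reason. A volatility copula density in $d$ dimensions is a weighted sum of the original density at $2^d$ points (McNeil, 2021, Theorem 3). Each proxy thus seems to supply one equation for every $2^d$ unknowns, and a bivariate copula should require four. We will see that this count is correct for absolute deviations but wrong in general.

## 3 Volatility copulas

A v-transform has the form

$$\mathcal V(u)=\begin{cases}1-u-(1-\delta)\Psi(u/\delta), & u\le\delta,\\[2pt] u-\delta\,\Psi^{-1}\big((1-u)/(1-\delta)\big), & u>\delta,\end{cases}$$

where $\delta\in(0,1)$ is the fulcrum and the generator $\Psi$ is a continuous, strictly increasing distribution function on $[0,1]$ (McNeil, 2021, Theorem 1). The generator $\exp(-\kappa(-\ln x)^\xi)$ gives the parametric family $\mathcal V_{\delta,\kappa,\xi}$. The case $\kappa=\xi=1$ is the linear v-transform $\mathcal V_\delta$.

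The *dual map* $\sigma$ exchanges the two points at which $\mathcal V$ takes the same value. It is a decreasing involution of $[0,1]$ that fixes $\delta$ and satisfies

$$\sigma(u)=1-(1-\delta)\Psi(u/\delta),\qquad u\le\delta. \tag{1}$$

A proxy with change point $\mu$ and *profile* $g$ takes equal values at $\mu-x$ and $\mu+g(x)$ for $x\ge0$. Its dual map therefore exchanges $F_X(\mu-x)$ and $F_X(\mu+g(x))$. We call it a *threshold proxy* when $g(x)=cx$.

We identify copulas with probability measures and apply v-transforms to vectors componentwise. The image of a finite signed measure $\nu$ is denoted by $\nu^{\mathcal V}$, and $\|\nu\|$ is the total variation norm. The volatility copula of $C$ is then $C^{\mathcal V}$. The independence copula $\Pi$ satisfies $\Pi^{\mathcal V}=\Pi$.

**Definition 1 (Determining and stable families).** Let $d\ge2$. The family $\mathcal V_1,\dots,\mathcal V_k$ is *$d$-determining* if the map $C\mapsto(C^{\mathcal V_1},\dots,C^{\mathcal V_k})$ is injective on the set of all $d$-dimensional copulas. It is *$d$-stable* if there is a constant $A$ such that, for all such copulas,

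$$\|C-\tilde C\|\le A\sum_{j=1}^k\|C^{\mathcal V_j}-\tilde C^{\mathcal V_j}\|.$$

We call a v-transform *non-singular* if $\Psi$ and $\Psi^{-1}$ are absolutely continuous, which means that $\sigma$ preserves null sets. This holds for every $\mathcal V_{\delta,\kappa,\xi}$.

Some such restriction is needed. If $\Psi$ is a singular function, there is a set $E$ of full measure such that $\sigma(E)$ is null. Then $\mathcal V$ is injective on the set $E\setminus\sigma(E)$ of full measure, and it loses no information at all.

### 3.1 The smallest determining families

When a family fails to be determining, we will exhibit the failure in a strong form that can later be transferred to time series.

**Definition 2 (Hidden perturbation).** A *hidden perturbation* in dimension $d$ for $\mathcal V_1,\dots,\mathcal V_k$ is a non-zero signed measure $\nu$ with a bounded density $f$ such that:

1. $f$ vanishes outside $K_1\times\dots\times K_d$ for some pairwise disjoint compact sets $K_i\subset(0,1)$;
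2. $f$ integrates to zero in each variable;
3. $\nu^{\mathcal V_j}=0$ for every $j$.

For small $\varepsilon>0$ the measure $\Pi+\varepsilon\nu$ is then a copula other than $\Pi$ whose volatility copulas all equal $\Pi$.

**Theorem 1.** *Let $\mathcal V_1,\dots,\mathcal V_k$ be non-singular v-transforms.*

1. *If $k\le d$, there is a hidden perturbation in dimension $d$, so the family is not $d$-determining. The sets $K_i$ can be chosen to avoid any given point.*
2. *If $k\le2d$, the family is not $d$-stable.*

Our main result is that both bounds are attained. One family does this for all dimensions allowed by its size, and its members can be as close as we please to $|2u-1|$.

**Theorem 2.** *Let $k\ge3$ and $\delta,\varepsilon,\beta\in(0,1)$. There are non-singular v-transforms $\mathcal V_1,\dots,\mathcal V_k$ with fulcrum $\delta$, with generators that are real-analytic on $(0,1)$, and with $\sup|\mathcal V_j-\mathcal V_\delta|\le\varepsilon$, that have the following properties. Let $d\ge2$, let $J\subset\{1,\dots,k\}$, and let $C$ and $\tilde C$ be any $d$-dimensional copulas.*

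1. *If $|J|\ge d+1$, then*
$$\sup|C-\tilde C|\le A\,\Big(\max_{j\in J}\,\sup|C^{\mathcal V_j}-\tilde C^{\mathcal V_j}|\Big)^{\beta},$$
*where $A$ depends only on the family. In particular, any $d+1$ members are $d$-determining.*
2. *We have*
$$\sum_{j\in J}\|C^{\mathcal V_j}-\tilde C^{\mathcal V_j}\|\ge(|J|-2d)\,\|C-\tilde C\|. \tag{2}$$
*In particular, any $2d+1$ members are $d$-stable with constant one.*

The generators are given explicitly in (6) below. In suitable coordinates, every short interval is strongly contracted by all but at most one of the dual maps. The $d$ sides of a small box can therefore rule out at most $d$ members of the family. Any remaining member expresses the mass of the box in terms of its volatility copula and the masses of much thinner boxes. Repeating this step leaves an error that tends to zero, because thin boxes have little mass under any copula.

### 3.2 The standard families

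The generators in Theorem 2 oscillate near the ends of the unit interval. The next result shows that regular behaviour in the tails has an exponential cost.

**Definition 3 (Tail-affine family).** A family with dual maps $\sigma_1,\dots,\sigma_k$ is *tail-affine* if there are constants $a_j>0$ and $b_j\in\mathbb R$, and $C^1$ functions $q_-,q_+$ from a half-line $(y_0,\infty)$ to $(0,1)$ with non-vanishing derivatives and limits $q_-(\infty)=0$, $q_+(\infty)=1$, such that

$$\sigma_j(q_-(y))=q_+(a_jy+b_j)\quad\text{for all $j$ and all large $y$.} \tag{3}$$

Direct substitution shows that any finite family from one of the following classes is tail-affine.

| Class | $q_-(y)$ | $q_+(y)$ |
|---|---|---|
| Threshold proxies with arbitrary change points, including absolute deviations | $F_X(-y)$ | $F_X(y)$ |
| $\mathcal V_{\delta,\kappa,1}$ with arbitrary $\delta,\kappa$, and v-transforms with finitely many linear pieces | $e^{-y}$ | $1-e^{-y}$ |
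| $\mathcal V_{\delta,\kappa,\xi}$ with a common $\delta$ | $\delta\exp(-e^y)$ | $1-(1-\delta)\exp(-e^y)$ |

**Theorem 3.** *Let $\mathcal V_1,\dots,\mathcal V_k$ be tail-affine.*

1. *If $k<2^d$, there is a hidden perturbation in dimension $d$. The sets $K_i$ can be chosen to avoid any given point.*
2. *The family is not $d$-stable, whatever the value of $k$.*

The bound in part 1 is attained in each of the three classes.

**Theorem 4.** *Each of the following families of size $k=2^d$ is $d$-determining:*

1. *the v-transforms of the proxies $|x-\mu_j|$, for any distinct $\mu_j$;*
2. *the v-transforms of threshold proxies with a common change point and any distinct slopes $c_j$;*
3. *the v-transforms $\mathcal V_{\delta,\kappa_j,\xi}$, for any distinct $\kappa_j$;*
4. *the linear v-transforms with fulcrums given by $\operatorname{logit}\delta_j=L\ell_j$, for any $\ell_1<\dots<\ell_k$ and all sufficiently large $L$.*

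For example, $X_t$ and $X_{t+h}$ are independent if and only if $|X_t-\mu|$ and $|X_{t+h}-\mu|$ are independent for four distinct values of $\mu$. Any four values will do, and no three will.

Away from the boundary of the cube, $2^d$ is also a universal upper bound. Call a family *separated* if there are no points $0<a<b<1$ such that $\mathcal V_j(a)=\mathcal V_j(b)$ for two different values of $j$. Distinct linear v-transforms always form a separated family.

**Proposition 1.** *Suppose two $d$-dimensional copulas agree as measures on a neighbourhood of the boundary of $[0,1]^d$. If they have the same volatility copulas for a separated family of $2^d$ v-transforms, then they are equal.*

### 3.3 Mixtures of stochastic inverses

Independent stochastic inversion turns a copula density $c$ into the copula density $c\circ\mathcal V$ (McNeil, 2021, Theorem 3). These densities are very special, and one might hope to gain flexibility by mixing over several v-transforms. The stability threshold tells us how many are needed to cover a whole neighbourhood of independence.

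**Proposition 2.**

1. *Take any $2d+1$ members $\mathcal V_j$ of a family constructed in Theorem 2. Every copula density with $|c-1|\le1/(2d(2d+1))$ can be written as*
$$c=\frac1{2d+1}\sum_j c_j\circ\mathcal V_j\quad\text{a.e.},$$
*where the $c_j$ are copula densities.*
2. *Take any $k\le2d$ non-singular v-transforms and any $\varepsilon\in(0,1)$. There is a copula density with $|c-1|\le\varepsilon$ that is not a convex combination of densities $c_j\circ\mathcal V_j$.*

## 4 Copula processes

A proxy series has distributions in every dimension, and stationarity links them together. It is conceivable that this additional information reduces the number of proxies required. We show that it does not.

### 4.1 Markov processes

A stationary Markov process of order $p\ge1$ with uniform margins is specified by the copula of $p+1$ consecutive values. Within this class, it is therefore identified by any $(p+1)$-determining family. The following result provides the converse bounds.

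**Theorem 5.** *Suppose $\mathcal V_1,\dots,\mathcal V_k$ have a hidden perturbation in dimension $p+1$. Then there is a stationary Markov process $(U_t)$ of order $p$ with uniform margins that is not iid, although each of the processes $(\mathcal V_j(U_t))$ is iid.*

The smallest number of non-singular proxies that identifies all Markov copula processes of order $p$ is thus $p+2$. Within each class in Theorem 4 it is $2^{p+1}$. For first-order processes these numbers are three and four.

### 4.2 VT-ARMA processes

A VT-ARMA copula process starts from a causal and invertible Gaussian ARMA process $(Z_t)$ with standard normal margins, and a v-transform $\mathcal V_0$. Given $(Z_t)$, the $U_t$ are drawn independently, each from the conditional law of a uniform variable $U$ given $\mathcal V_0(U)=\Phi(Z_t)$.

**Theorem 6.** *Let $(U_t)$ be a VT-ARMA copula process and let $d\ge2$. Suppose that $\mathcal V_1,\dots,\mathcal V_k$ are non-singular with $k\le d$, or tail-affine with $k<2^d$. Then there is a stationary ergodic process $(U'_t)$ with uniform margins such that:*

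1. *for each $j$, the processes $(\mathcal V_j(U'_t))$ and $(\mathcal V_j(U_t))$ have the same law;*
2. *the vectors $(U'_1,\dots,U'_d)$ and $(U_1,\dots,U_d)$ have different copulas.*

Since $d$ is arbitrary, no finite collection of non-singular proxies can confirm a VT-ARMA model, even if the law of each proxy series is known exactly. With three absolute deviations, the competing process can already differ at lag one.

## 5 Conclusion

Finitely many volatility proxies can determine a copula. The best possible number is $d+1$, rising to $2d+1$ if recovery is to be stable in total variation. The natural count of $2^d$ is correct for the standard proxies because their dual maps generate a solvable group in the tails.

The practical message is clearest in two dimensions, where four absolute deviations capture all dependence at a given lag. The constants in Theorem 2, part 1, are very large, and we do not propose its v-transforms for data analysis as they stand.

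Two questions about particular families remain open. We have found the smallest number of linear v-transforms, but have not shown that *every* choice of $2^d$ distinct fulcrums works. By Proposition 1, a counterexample would have to involve the boundary of the cube. Also, Theorem 3 does not cover the family $\mathcal V_{\delta,\kappa,\xi}$ when both $\delta$ and $\xi$ vary, and we do not know whether fewer than $2^d$ of its members can suffice.

## A Proofs

We write $T_*m$ for the image of a measure $m$ under a map $T$. For $S\subset\{1,\dots,d\}$, the map $\sigma^S$ applies $\sigma$ to the coordinates in $S$ and leaves the others unchanged.

### A.1 Proof of Theorem 1

We use the following observation. Given an interval $I$ and finitely many homeomorphisms $T$ of $[0,1]$ that preserve null sets in both directions, there is a non-zero positive measure $m$ on $I$ such that $m$ and all the $T_*m$ have bounded densities. To obtain $m$, restrict Lebesgue measure to those $x\in I$ for which the density of each $T_*\mathrm{Leb}$ at $T(x)$ is below a large constant.

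1. By repeating members we may assume $k=d$. Choose $x_1,\dots,x_d\in(0,1)$ successively so that the $2d$ points $x_i,\sigma_i(x_i)$ are distinct and differ from the given point. Only finitely many values are excluded at each step. Take compact intervals $I_i$ around the $x_i$, small enough that the intervals $I_i,\sigma_i(I_i)$ are disjoint and avoid $0$, $1$ and the given point.

   Choose $m_i$ on $I_i$ as above and put $\nu_i=m_i-(\sigma_i)_*m_i$. This measure is non-zero, has total mass zero and satisfies $\nu_i^{\mathcal V_i}=0$. Hence $\nu_1\otimes\dots\otimes\nu_d$ is a hidden perturbation.

2. Let $\mathcal V,\mathcal W$ be non-singular with dual maps $\sigma,\tau$, and let $n\ge1$. We first find a non-zero measure $\nu_0$ on $[0,1]$ with bounded density and total mass zero such that
$$\nu_0^{\mathcal V}=0,\qquad\|\nu_0^{\mathcal W}\|\le\|\nu_0\|/n.$$
If $\sigma=\tau$, the construction in part 1 does this.

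   Otherwise $g=\tau\sigma$ is an increasing homeomorphism other than the identity. On the non-empty open set where $g(x)\ne x$, the iterates $g^l(x)$ are distinct. Each equation $\sigma g^l(x)=g^{l'}(x)$ has only one solution, since one side decreases and the other increases. We can therefore find an interval $I$ whose $2n$ images $g^l(I),\sigma g^l(I)$, $0\le l<n$, are disjoint. Choose $m$ on $I$ as above and put
$$\nu_0=\sum_{l=0}^{n-1}\big((g^l)_*m-(\sigma g^l)_*m\big).$$
Then $\|\nu_0\|=2n\|m\|$ and $\nu_0^{\mathcal V}=0$. Since $\mathcal W\circ\sigma=\mathcal W\circ g$, the sum for $\nu_0^{\mathcal W}$ telescopes and has norm at most $2\|m\|$.

   Now assume $k=2d$, again by repeating members. Let $\nu$ be the product of the $d$ measures obtained from the pairs $(\mathcal V_{2i-1},\mathcal V_{2i})$. Total variation is multiplicative over products and does not increase under mappings, so
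$$\|\nu^{\mathcal V_j}\|\le\|\nu\|/n\quad\text{for all }j. \tag{4}$$
The measure $\nu$ has a bounded density and zero margins, so $\Pi+\varepsilon\nu$ is a copula for small $\varepsilon$. As $n$ is arbitrary, the family is not stable. ∎

### A.2 Proof of Theorem 2

**Construction.** Choose $N>1$ with $1-1/N>\beta$, and put $r=2^{-k^2N}$ and $\lambda=4k^2/r$. Define

$$h(y)=\int_0^y\frac{\lambda\,ds}{\cos^2\pi s+\lambda^2\sin^2\pi s}.$$

This is an increasing real-analytic diffeomorphism of $\mathbb R$ with $\tan\pi h(y)=\lambda\tan\pi y$. It fixes all multiples of $1/2$, so $|h(y)-y|\le1/2$. Its inverse is obtained by replacing $\lambda$ with $1/\lambda$. Consequently

$$h'(y)\le\frac1{\lambda\sin^2\pi y},\qquad(h^{-1})'(y)\le\frac1{\lambda\cos^2\pi y}. \tag{5}$$

Let $\Lambda(y)=(1+e^{-\varepsilon y})^{-1}$, and let $\mathcal V_j$ have fulcrum $\delta$ and generator

$$\Psi_j=\Lambda\circ h_j\circ\Lambda^{-1},\qquad h_j(y)=j/k+h(y-j/k). \tag{6}$$

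These generators are analytic diffeomorphisms of $(0,1)$, so the $\mathcal V_j$ are non-singular. Since $\Lambda'\le\varepsilon/4$, both $\Psi_j$ and $\Psi_j^{-1}$ are within $\varepsilon/8$ of the identity. Hence $\sup|\mathcal V_j-\mathcal V_\delta|\le\varepsilon$.

We identify $\Omega=(0,1)\setminus\{\delta\}$ with a left and a right copy of $\mathbb R$, through $u=\delta\Lambda(y)$ and $u=1-(1-\delta)\Lambda(y)$. Lengths and derivatives will refer to the coordinate $y$. In this coordinate the uniform distribution has density at most one on each copy, and gives total mass at most $2e^{-\varepsilon R}$ to $\{|y|>R\}$. By (1), $\sigma_j$ acts as $h_j$ from left to right and as $h_j^{-1}$ from right to left.

Let $B_j$ consist of the left points at distance less than $1/(4k)$ from $j/k+\mathbb Z$, together with the right points at distance less than $1/(4k)$ from $1/2+j/k+\mathbb Z$. Put $G_j=\Omega\setminus B_j$. We need three facts.

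- **(a)** An interval of length at most $1/(2k)$ in one copy meets at most one $B_j$. In particular, the $B_j$ are disjoint.
- **(b)** On $G_j$ the derivative of $\sigma_j$ is at most $r$. This follows from (5) and the inequality $|\sin\pi y|\ge2\operatorname{dist}(y,\mathbb Z)$.
- **(c)** $\mathcal V_j$ is injective on $G_j$. Indeed, the derivatives of the involution $\sigma_j$ at $u$ and $\sigma_j(u)$ have product one, so by (b) these points cannot both lie in $G_j$.

**Part 1.** Put $\nu=C-\tilde C$, and let $\eta\in(0,1]$ be any upper bound for $\max_{j\in J}\sup|C^{\mathcal V_j}-\tilde C^{\mathcal V_j}|$. A *cell* is a product of $d$ intervals, each lying in one copy and having length at most $1/(2k)$. Write $\ell(Q)$ for the product of the side lengths of a cell $Q$.

Both copulas give $Q$ a mass no greater than its shortest side. Therefore

$$s_n:=\sup\{|\nu(Q)|:\ell(Q)\le r^n\}\le r^{n/d}. \tag{7}$$

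By (a) and $|J|\ge d+1$, every cell $Q$ lies in $G_j^d$ for some $j\in J$. The $2^d$ sets $\sigma_j^S(Q)$ are disjoint, and their union is the preimage of the box $\mathcal V_j(Q)$. The mass of a box is a signed sum of $2^d$ values of the distribution function, so

$$\Big|\sum_S\nu(\sigma_j^SQ)\Big|\le2^d\eta.$$

By (b), each $\sigma_j^SQ$ with $S\ne\emptyset$ is a cell with $\ell(\sigma_j^SQ)\le r\,\ell(Q)$. It follows that

$$s_n\le2^d\eta+(2^d-1)s_{n+1}.$$

We iterate this inequality and use (7). Since $d<k$, we have $r^{1/d}\le2^{-dN}$, and hence

$$s_0\le2^{dn}\big(2^d\eta+2^{-dNn}\big)\quad\text{for every }n\ge0.$$

For the smallest $n$ with $2^{-dNn}\le\eta$ we have $2^{dn}\le2^d\eta^{-1/N}$. Every cell thus satisfies

$$|\nu(Q)|\le s_0\le2^d(2^d+1)\,\eta^{1-1/N}.$$

Finally take a box $[0,u_1]\times\dots\times[0,u_d]$ and put $R=\varepsilon^{-1}\ln(1/\eta)$. The points having some coordinate with $|y|>R$ carry mass at most $2d\eta$ under either copula. Up to a set that is null for both copulas, the rest of the box is a disjoint union of at most $(8kR+2)^d$ cells. Hence

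$$\sup|C-\tilde C|\le2d\eta+(8kR+2)^d\,2^d(2^d+1)\,\eta^{1-1/N}\le A\eta^\beta.$$

If the volatility copulas coincide, we let $\eta\to0$.

**Part 2.** Let $\nu$ be any finite signed measure on $\Omega^d$. Injective Borel maps preserve total variation, so (c) gives

$$\|\nu^{\mathcal V_j}\|\ge|\nu|(G_j^d)-|\nu|(\Omega^d\setminus G_j^d)=\|\nu\|-2|\nu|(\Omega^d\setminus G_j^d).$$

By (a), each point of $\Omega^d$ lies outside $G_j^d$ for at most $d$ values of $j$. Summing over $J$ yields

$$\sum_{j\in J}\|\nu^{\mathcal V_j}\|\ge(|J|-2d)\|\nu\|, \tag{8}$$

which contains (2). ∎

### A.3 Proof of Theorem 3

Let $\Gamma$ be the group generated by the affine maps $h_j(y)=a_jy+b_j$. Let $h_j^S\in\Gamma^d$ have components $h_j$ in $S$ and the identity elsewhere.

The group $\Gamma^d$ is solvable and hence amenable. By the theorem of Følner (1955), for any finite set of elements $g$ of an amenable group there is a finite non-empty set $\mathcal F$ making all the ratios $|g\mathcal F\,\triangle\,\mathcal F|/|\mathcal F|$ as small as we wish. Given $\varepsilon>0$, we can therefore choose $\mathcal F\subset\Gamma^d$ with

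$$|\mathcal F^+\setminus\mathcal F^-|\le\varepsilon|\mathcal F|.$$

Here $\mathcal F^+$ and $\mathcal F^-$ are the union and the intersection of the sets $(h_j^S)^{-1}\mathcal F$ over all $j$ and $S$. Note that $\mathcal F^-\subset\mathcal F\subset\mathcal F^+$.

Let $E\subset\Gamma$ be the finite set of all components of elements of $\mathcal F^+$. Distinct affine maps agree at no more than one point. We can thus choose arbitrarily large $y_1,\dots,y_d$ for which the points $g(y_i)$, $g\in E$, $1\le i\le d$, are all distinct. If the $y_i$ are large enough and $I_i$ is a small compact interval around $y_i$, then:

- equation (3) holds on each $g(I_i)$;
- the sets $q_\pm(g(I_i))$ are pairwise disjoint and avoid the given point.

Let $m_i$ be a signed measure on $I_i$ with bounded density, total mass zero and norm one. For $\gamma\in\mathcal F^+$ define

$$\nu_{S,\gamma}=\bigotimes_{i=1}^d(q_{s_i}\circ\gamma_i)_*m_i,$$

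where $s_i=+$ for $i\in S$ and $s_i=-$ otherwise. These measures have bounded densities, disjoint supports and norm one.

Given real coefficients $w(S,\gamma)$ that vanish for $\gamma\notin\mathcal F$, put $\nu=\sum w(S,\gamma)\nu_{S,\gamma}$. Then $\|\nu\|=\sum|w(S,\gamma)|$, and $\nu$ satisfies conditions 1 and 2 of Definition 2. By (3), $\mathcal V_j\circ q_+\circ h_j=\mathcal V_j\circ q_-$ on the relevant intervals. Hence

$$\nu^{\mathcal V_j}=\sum_{\gamma\in\mathcal F^+}\Big(\sum_Sw(S,h_j^S\gamma)\Big)\,\nu_{\emptyset,\gamma}^{\mathcal V_j}. \tag{9}$$

1. Requiring all the inner sums in (9) to vanish gives at most $k(1+\varepsilon)|\mathcal F|$ homogeneous linear equations in $2^d|\mathcal F|$ unknowns. If $k<2^d$ and $\varepsilon$ is small, there is a non-zero solution. The resulting $\nu$ is a hidden perturbation.

2. Take $w(S,\gamma)=(-1)^{|S|}$ for $\gamma\in\mathcal F$. The inner sums vanish on $\mathcal F^-$ and are at most $2^d$ in absolute value elsewhere. Thus $\|\nu^{\mathcal V_j}\|\le2^d\varepsilon|\mathcal F|=\varepsilon\|\nu\|$. Adding a small multiple of $\nu$ to $\Pi$ and letting $\varepsilon\to0$ disproves stability. ∎

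### A.4 Proof of Theorem 4

Let $\nu$ be the difference of two copulas with the same volatility copulas. For $t\in\mathbb C^d$ write $t_S=\sum_{i\in S}t_i$.

**Parts 1–3.** For distinct real $b_1,\dots,b_{2^d}$, consider the entire function

$$D(t)=\det\big(e^{-\mathrm i b_jt_S}\big)_{j,S}.$$

At $t=\mathrm i(1,2,\dots,2^{d-1})$ this is a Vandermonde determinant in the distinct numbers $e^{b_j}$, so it is non-zero. Hence $D\ne0$ on a dense subset of $\mathbb R^d$. It follows that continuous functions $\varphi_S$ on $\mathbb R^d$ must all vanish if they satisfy

$$\sum_Se^{-\mathrm i b_jt_S}\varphi_S(t)=0\quad\text{for all $j$ and $t$.} \tag{10}$$

In part 1, let $m$ be the image of $\nu$ under the componentwise map $F_X^{-1}$. The function $\prod_i\cos(t_i(x_i-\mu_j))$ depends only on the $j$th proxies, so its integral against $m$ is zero. Expanding the cosines and removing a non-zero factor gives (10) with $b_j=2\mu_j$. Here $\varphi_S(t)$ is the Fourier transform of $m$ at the vector with components $t_i$ for $i\in S$ and $-t_i$ otherwise. Hence $m=0$.

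In parts 2 and 3 there are homeomorphisms $q_-:\mathbb R\to(0,\delta)$ and $q_+:\mathbb R\to(\delta,1)$ such that $\sigma_j(q_-(y))=q_+(y+b_j)$ for all $y$.

- In part 2 take $q_\pm(y)=F_X(\mu\pm e^y)$ and $b_j=\ln c_j$.
- In part 3 take $q_-(y)=\delta\exp(-e^y)$, $q_+(y)=1-(1-\delta)\exp(-e^{\xi y})$ and $b_j=\xi^{-1}\ln\kappa_j$.

Restrict $\nu$ to the orthant in which exactly the coordinates in $S$ exceed $\delta$. Pull this measure back to $\mathbb R^d$ by $q_\pm$, and let $\varphi_S$ be its Fourier transform. The map sending $q_-(y)$ to $y$ and $q_+(y)$ to $y-b_j$ is a function of $\mathcal V_j$. Thus (10) holds again, and $\nu=0$.

**Part 4.** For $\gamma,u\in(0,1)$ let

$$D_\gamma(u)=-\ln(1-\mathcal V_\gamma(u))=\max\Big(\ln\frac\gamma u,\ \ln\frac{1-\gamma}{1-u}\Big).$$

Write $\sigma_\delta$ for the dual map of $\mathcal V_\delta$. We have

$$D_\delta\circ\sigma_\delta=D_\delta,\qquad|D_\gamma(u)-D_\delta(u)|\le|\operatorname{logit}\gamma-\operatorname{logit}\delta|. \tag{11}$$

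If $u\le\gamma<\delta$ or $\delta<\gamma<u$, substitution in (1) gives

$$D_\gamma(\sigma_\delta(u))=D_\gamma(u)+|\operatorname{logit}\gamma-\operatorname{logit}\delta|. \tag{12}$$

We assign an index $j(u)$ to each $u\in(0,1)^d$ by bisection, starting from the ordered list of all $2^d$ indices. At step $i$, let $\gamma_i(u)$ be the point whose logit lies midway between the logits of the two middle fulcrums in the current list. Retain the upper half of the list if $u_i\le\gamma_i(u)$, and the lower half otherwise. After $d$ steps only $j(u)$ remains.

Note that $\gamma_i(u)$ depends only on $u_1,\dots,u_{i-1}$. Moreover, (12) applies to $u_i$, $\gamma_i(u)$ and $\delta_{j(u)}$ for every $i$.

Let $g$ be half the smallest gap between the $\ell_j$, let $R=\ell_k-\ell_1$, and put $\theta=g/(8R)\le1/16$. Define

$$W(u)=\exp\Big(\sum_{i=1}^d\theta^iD_{\gamma_i(u)}(u_i)\Big).$$

Then $1\le W(u)\le\max_i\min(u_i,1-u_i)^{-1/2}$, so $W$ is integrable under every copula.

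Let $S\ne\emptyset$ have smallest element $i$, and replace $u$ by $\sigma_{j(u)}^S(u)$. The terms of $\ln W$ before the $i$th do not change. By (12), the $i$th increases by at least $Lg\theta^i$. By (11), used with $\delta=\delta_{j(u)}$, a later term with index $l$ decreases by at most $2LR\theta^l$. These losses sum to at most $4LR\theta^{i+1}=Lg\theta^i/2$. Therefore

$$W\big(\sigma_{j(u)}^S(u)\big)\ge K\,W(u),\qquad K=\exp(Lg\theta^d/2). \tag{13}$$

For bounded Borel $f$, the sum $\sum_Sf\circ\sigma_j^S$ is a Borel function of the componentwise map $\mathcal V_j$. Thus $\nu^{\mathcal V_j}=0$ implies $\sum_S(\sigma_j^S)_*\nu=0$, and so

$$|\nu|\le\sum_{S\ne\emptyset}(\sigma_j^S)_*|\nu|.$$

Integrate $W$ over $\{u:j(u)=j\}$, and use (13) and the fact that $\sigma_j^S$ is an involution. This gives

$$\int_{\{j(u)=j\}}W\,d|\nu|\le2^dK^{-1}\int W\,d|\nu|.$$

Summing over $j$ shows that $\nu=0$ as soon as $L$ is large enough that $K>4^d$. ∎

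### A.5 Proof of Proposition 1

We prove by induction on $d$ that a finite signed measure $\nu$ with compact support in $(0,1)^d$ is zero if its images under $2^d$ separated v-transforms are zero. For $d=0$ the measure is a number equal to its own image, and the statement is trivial.

Suppose $\nu\ne0$. Let $[a,b]$ be the smallest interval containing the first coordinates of its support. If $a=b$, the induction hypothesis applies directly to $\nu(\{a\}\times\cdot)$ and gives a contradiction.

If $a<b$, at most one $j$ has $\mathcal V_j(a)=\mathcal V_j(b)$. At least $2^{d-1}$ indices therefore satisfy the same strict inequality. By symmetry we may suppose that it is $\mathcal V_j(a)>\mathcal V_j(b)$. For these indices $\sigma_j(a)>b$, and hence $\sigma_j>b$ on $[a,a+\varepsilon]$ for some $\varepsilon\in(0,b-a)$.

For any Borel set $B\subset[a,a+\varepsilon]$ we then have $\mathcal V_j^{-1}(\mathcal V_j(B))\cap[a,b]=B$. The measure $\nu(B\times\cdot)$ thus has zero image under each of these v-transforms, and it vanishes by induction. This contradicts the definition of $a$. ∎

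### A.6 Proof of Proposition 2

For a bounded function $g$ on $[0,1]^d$, let $g_{(i)}(u_i)$ be its integral over all the other variables, and put

$$Hg=g-\sum_{i=1}^dg_{(i)}+(d-1)\int g.$$

Then $\|Hg\|_\infty\le2d\|g\|_\infty$, and $Hg$ has zero univariate margins. Since v-transforms preserve uniformity, $H(g\circ\mathcal V)=(Hg)\circ\mathcal V$.

1. Let $P$ map $f\in L^1$ to the list of densities of the $2d+1$ images of $f(u)\,du$. Give this list the sum of the $L^1$ norms. By (8), $\|Pf\|\ge\|f\|_1$. The functional $Pf\mapsto\int(c-1)f$ is therefore well defined and has norm at most $\|c-1\|_\infty$.

   The Hahn–Banach theorem supplies functions $g_j$ with $\|g_j\|_\infty\le\|c-1\|_\infty$ and $c-1=\sum_jg_j\circ\mathcal V_j$. Applying $H$, which fixes $c-1$, gives $c-1=\sum_j(Hg_j)\circ\mathcal V_j$. The functions $c_j=1+(2d+1)Hg_j$ are non-negative with uniform margins, and they give the required representation.

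2. Take $\nu$ as in (4), with density $f$, and put $c=1+\varepsilon H(\operatorname{sign}f)/(2d)$. This is a copula density with $|c-1|\le\varepsilon$. Since $\nu$ has zero margins, $\int c\,d\nu=\varepsilon\|\nu\|/(2d)$.

   If $c=\sum_jw_j\,c_j\circ\mathcal V_j$ with $w_j\ge0$, then $0\le w_jc_j\le2$ a.e. By (4) this implies $\int c\,d\nu\le2k\|\nu\|/n$, which is impossible for $n>4dk/\varepsilon$. ∎

### A.7 Proof of Theorem 5

Let $f$ be the density of the hidden perturbation, scaled so that $|f|<1$. Define

$$c_n(u_1,\dots,u_n)=\prod_{t=1}^{n-p}\big(1+f(u_t,\dots,u_{t+p})\big),$$

with $c_n=1$ for $n\le p$. Integrating out either the first or the last variable gives $c_{n-1}$. These densities therefore define a stationary Markov process of order $p$ with uniform margins. It is not iid, since $c_{p+1}=1+f$.

Now expand the product. A term containing two copies of $f$ with overlapping arguments vanishes, because a shared variable would have to lie in two different sets $K_i$. Every other term, apart from the constant one, is the density of a product measure having the hidden perturbation as a factor. Its image under $\mathcal V_j$ is zero. Hence $(\mathcal V_j(U_1),\dots,\mathcal V_j(U_n))$ is uniform on $[0,1]^n$ for every $n$. ∎

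### A.8 Proof of Theorem 6

By Theorem 1 or Theorem 3 there is a hidden perturbation $\nu$ in dimension $d$ such that $K=\bigcup_iK_i$ avoids the fulcrum of $\mathcal V_0$. Let $\rho$ be the uniform distribution on $K$. We scale $\nu$ so that $\rho^{\otimes d}+\nu$ is a probability measure.

The spectral density of $(Z_t)$ is bounded away from zero. For small $s>0$ we may therefore write $Z_t=Y_t+sN_t$, where $(Y_t)$ is a centred stationary Gaussian process with a spectral density and $(N_t)$ is an independent iid standard normal sequence. Given $(Y_t)$, the $U_t$ are independent, with densities

$$\frac{\phi\big((z(u)-Y_t)/s\big)}{s\,\phi(z(u))},\qquad z(u)=\Phi^{-1}(\mathcal V_0(u)).$$

The function $z$ is bounded on $K$. Hence there is $\alpha\in(0,1)$ such that the conditional law of $U_t$ dominates $\alpha\rho$ whenever $|Y_t|\le1$.

We apply the usual Doeblin splitting. Call a time $t$ *free* if $|Y_t|\le1$ and an independent coin with success probability $\alpha$ succeeds. Given $(Y_t)$ and the coins, we can generate the $U_t$ independently, using $\rho$ at free times and the appropriate remaining law at other times. Call a maximal run of free times a *block* if its length is exactly $d$.

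Construct $(U'_t)$ in the same way, except that the values in each block are drawn from $\rho^{\otimes d}+\nu$, independently of all other draws. The result is a shift-equivariant function of the mixing process $(Y_t)$ and an independent iid sequence. It is therefore stationary and ergodic. Its margins are uniform because the margins of $\nu$ vanish.

Since $\nu^{\mathcal V_j}=0$, the modification leaves the law of the $j$th proxies in each block unchanged. The conditional law of the whole proxy process is a product over blocks and remaining times, so part 1 follows.

If $\{1,\dots,d\}$ is not a block, it meets each block in a proper subset of that block, on which the margin of $\nu$ vanishes. The laws of $(U'_1,\dots,U'_d)$ and $(U_1,\dots,U_d)$ consequently differ by

$$\mathbb P\big(\{1,\dots,d\}\text{ is a block}\big)\,\nu.$$

This probability is at least $\alpha^d(1-\alpha)^2\,\mathbb P(|Y_1|\le1,\dots,|Y_d|\le1)>0$, which proves part 2. ∎

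## References

Cramér, H. and H. Wold (1936). Some theorems on distribution functions. *Journal of the London Mathematical Society* 11, 290–294.

Dias, A., J. Han and A. J. McNeil (2024). GARCH copulas, v-transforms and D-vines for stochastic volatility. arXiv:2408.07025, revised 2026.

Følner, E. (1955). On groups with full Banach mean value. *Mathematica Scandinavica* 3, 243–254.

Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae* 7, 403–410.

Hofert, M. and Z. Pang (2025). W-transforms: uniformity-preserving transformations and induced dependence structures. arXiv:2509.26280.

Kolmogorov, A. N. (1957). On the representation of continuous functions of several variables by superpositions of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* 114, 953–956.

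Loaiza-Maya, R., M. S. Smith and W. Maneesoonthorn (2018). Time series copulas for heteroskedastic data. *Journal of Applied Econometrics* 33, 332–354.

McLeod, A. I. and W. K. Li (1983). Diagnostic checking ARMA time series models using squared-residual autocorrelations. *Journal of Time Series Analysis* 4, 269–273.

McNeil, A. J. (2021). Modelling volatile time series with v-transforms and copulas. *Risks* 9(1), 14. arXiv:2002.10135.

McNeil, A. J. and J. G. Nešlehová (2026). Stochastic inversion of multivariate uniform-distribution-preserving transformations. arXiv:2607.07174.

Ostrand, P. A. (1965). Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society* 71, 619–622.

Rényi, A. (1952). On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae* 3, 131–142.

Sternfeld, Y. (1985). Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel Journal of Mathematics* 50, 13–53.

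Tamari, D. (1954). A refined classification of semi-groups leading to generalised polynomial rings with a generalized degree concept. *Proceedings of the International Congress of Mathematicians, Amsterdam*.
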